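# How Fast Can Partially Irrational Play Stop Exploring? A Square Root Law for Sensor Coverage Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the exploration rate of Payoff-based Inhomogeneous Partially Irrational Play (PIPIP) may decay, among schedules of the form $t^{-1/(1+h)}$. Goto, Hatanaka and Fujita take $1+h=n(D+1)$ for $n$ agents whose action sets have diameter $D$. We study their planar sensor coverage game when the agents have $k$ distinct action sets and every disk of the sensing radius has weight at most $1/2$. The worst-case threshold for convergence in probability to the potential maximizers is $h=\Theta(\sqrt{kn})$, with no dependence on $D$ or on the radius. When $h$ is below a small multiple of $\sqrt{kn}$, the worst loss of potential that persists with positive probability is $\Theta(n\min\{1,k/h\})$. The lower bounds come from checkerboard traps coupled along an expander. For general constrained potential games in which one move changes the potential by at most $1/2$, the threshold is exactly $\frac12\lfloor nD/2\rfloor$. Finally, a two-agent example shows that the bound $1/2$ on a move cannot be raised. The original convergence theorem, which allows any bound below $1$, therefore needs a stronger assumption.

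## I. Introduction

In game theoretic cooperative control, utilities are designed so that the agents play a potential game whose potential is the group objective. Payoff-based learning algorithms [1]–[4] then seek a maximizer without any model of the environment, which makes them attractive for sensor coverage. In the algorithm PIPIP of Goto, Hatanaka and Fujita [1], each agent remembers two actions and their utilities, explores with probability $\varepsilon(t)$, and occasionally keeps the worse action.

The schedule of [1] is $\varepsilon(t)=t^{-1/(n(D+1))}$. Its authors point out that it is too slow for large games and suggest heuristic replacements. Indeed, for their four robots on a $9\times6$ grid, it reaches the rate $0.15$ of their first experiment only after more than $10^{29}$ iterations. We consider the schedules

$$\varepsilon(t)=t^{-1/(1+h)},\qquad h>0, \tag{1}$$

and ask how small $h$ may be and what is lost if it is smaller. Earlier work bears on two issues.

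The first is which feature of a game limits the schedule. For simulated annealing, Hajek [5] showed that it is the depth of the deepest nonoptimal trap, and this theory extends to Markov chains with rare transitions [6]. For learning in games, convergence rates are known for a related algorithm with exploration of order $t^{-1/n}$ [7] and for log-linear learning [8]. These results do not evaluate the depth in coverage games.

The second is how deep a trap can be. For independent sets and dominating sets of a fixed graph, reconfiguration barriers are bounded through pathwidth or separators [9], [10]. In particular, Rautenbach and Redl [10] obtain a barrier of order $\sqrt v$ for dominating sets in toroidal graphs with $v$ vertices. In our setting, $v$ would be the size of the map. Chaplick et al. [11] use color-balanced separators to show that exchanging a bounded number of sets approximates geometric maximum coverage. These are the closest results known to us. They do not determine the depth in terms of the number of agents, nor the effect of giving the agents different action sets.

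Our primary contribution is a sharp law for the planar coverage game of [1], with $k$ distinct action sets and weight at most $1/2$ per sensing disk. Every nonoptimal configuration satisfies

$$\text{depth}=O(\sqrt{kn}),\qquad \text{depth}\times\text{loss}=O(kn).$$

We construct games with the grid geometry of [1] that attain both orders, for every $k\le n$. Hence the factor $D+1$ is never needed for coverage, and the factor $n$ can be lowered to $\sqrt{kn}$ but no further. With a common action set, any fixed $h$ leaves an asymptotic loss of $O(1/h)$ per agent. Agents with different action sets can be forced to cross many distant barriers at the same time, and this produces the factor $\sqrt k$.

Our secondary contribution concerns general constrained potential games. If a move changes the potential by at most $1/2$, the denominator $n(D+1)$ is within a factor $8$ of the best possible. For every bound between $1/2$ and $1$, we give a counterexample to Theorems 1 and 2 of [1]. As we recall it, the later analysis [2] already assumes the bound $1/2$, so we claim novelty only for its sharpness.

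Section II collects definitions and known results. Section III recalls the algorithm and states the theorems. Section IV proves the coverage theorem, Section V treats general games, and Section VI concludes.

## II. Preliminary

### A. Constrained Potential Games

Agent $i\in\{1,\dots,n\}$ has a finite action set $\mathcal A_i$ and a utility $U_i$ on $\mathcal A=\prod_i\mathcal A_i$. After playing $a_i$, it must choose its next action in $\mathcal R_i(a_i)\subseteq\mathcal A_i$. The following holds throughout.

**Assumption 1.** We have $a_i\in\mathcal R_i(a_i)$ and $|\mathcal R_i(a_i)|\ge3$. The relation $a_i'\in\mathcal R_i(a_i)$ is symmetric and defines a connected graph on $\mathcal A_i$.

Let $D$ be the largest diameter of these graphs. Joint actions $a,b$ are *adjacent* if they differ in exactly one coordinate $i$ and $b_i\in\mathcal R_i(a_i)$. Paths and the distance $d(a,b)\le nD$ refer to this adjacency.

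A constrained potential game has a function $\phi$ with $U_i(b)-U_i(a)=\phi(b)-\phi(a)$ for all such pairs. Let $\delta$ be the largest value of $|\phi(a)-\phi(b)|$ over adjacent pairs. The scaling condition in [1] is $\delta<1$. Ours is the following.

**Assumption 2.** $\delta\le1/2$.

**Definition 1 (Loss and Depth).** The *loss* of $a$ is $L(a)=\max\phi-\phi(a)$, and $\zeta=\{L=0\}$ is the set of maximizers. If $L(a)>0$, the *depth* $\operatorname{dep}(a)$ is the least $\eta\ge0$ such that some path from $a$ to a joint action of strictly higher potential stays in $\{\phi\ge\phi(a)-\eta\}$.

### B. Coverage Games

A coverage game [1] has a finite mission space $\mathcal Q\subset\mathbb R^2$, a density $W\ge0$ on $\mathcal Q$, a sensing radius $r>0$ and action sets $\mathcal A_i\subseteq\mathcal Q$. Let $n_q(a)$ be the number of agents within distance $r$ of $q$, and let $H(m)=\sum_{l=1}^m1/l$. The utilities and the potential are

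$$U_i(a)=\sum_{q:\|q-a_i\|\le r}\frac{W(q)}{n_q(a)},\qquad \phi(a)=\sum_qW(q)H(n_q(a)).$$

We use $0\le H(m+l)-H(m)\le H(l)$ and $H(m)\le\min\{m,2\sqrt m\}$. Agents with the same action set have the same *type*.

**Definition 2.** The class $\mathcal C(n,k,M)$ consists of the coverage games satisfying Assumptions 1 and 2 that have at most $n$ agents, at most $k$ types, and total weight at most $M$ in every closed disk of radius $r$.

A *grid game* has the geometry of the experiments in [1]. The space $\mathcal Q$ is a rectangle in $\mathbb Z^2$, the radius is $1$, each $\mathcal A_i$ is $\mathcal Q$ minus a set of obstacles, and a move changes each coordinate by at most $1$.

### C. Markov Chains, Necklaces and Expanders

**Proposition 1.** Let $P$ be a finite irreducible Markov chain with stationary distribution $\mu$.

(i) [12, Ch. 6, §3] Each $\mu(z)$, and each mean hitting time of a nonempty set, is a ratio of polynomials in the entries of $P$. The coefficients are nonnegative and do not depend on $P$.

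(ii) [13, Ch. 2] The commute time $\operatorname{com}(x,y)=\mathbb E_x\tau_y+\mathbb E_y\tau_x$, where $\tau$ denotes a hitting time, satisfies the triangle inequality. From $x\ne y$, the mean number of visits to $x$ before $\tau_y$ is $\mu(x)\operatorname{com}(x,y)$. In particular, $\operatorname{com}(x,y)\le1/(\mu(x)P(x,y))$.

**Proposition 2** [14], [15]. Suppose a row of beads has at most $j$ colors, with an even number of beads of each. Then it can be cut in at most $j$ places so that the pieces form two groups, each containing half of every color.

**Proposition 3.** There is an absolute constant $c_0\in(0,1]$ such that, for every $K\ge1$, some permutations $\pi_1,\pi_2$ of $\{1,\dots,K\}$ satisfy

$$\sum_{j=1}^2\sum_u|w_{\pi_j(u)}-w_u|\ge c_0\sum_u|w_u-\bar w|$$

for every $w\in\mathbb R^K$ with mean $\bar w$.

This is a standard form of edge expansion. For all large $K$, Friedman [16] gives a 4-regular graph formed by two permutations with second eigenvalue at most $3.5$, hence with edge expansion at least $1/4$. Cycles serve for the finitely many other $K$. Integrating over the level sets of $w$ gives the inequality with a median in place of $\bar w$, and passing to the mean costs a factor $2$.

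## III. Learning Algorithm and Main Result

Fix $\kappa\in(0,1/2]$, a range that contains the values allowed in [1].

**Algorithm 1 (PIPIP [1]).** At iteration $t\ge2$, every agent computes $\Delta_i=U_i(a(t-2))-U_i(a(t-1))$ and randomizes independently, with $\varepsilon=\varepsilon(t)$.

- With probability $\varepsilon$ it *explores*. It picks uniformly from $\mathcal R_i(a_i(t-1))$, excluding $a_i(t-1)$, and also excluding $a_i(t-2)$ if $\Delta_i>0$.
- If it does not explore and $\Delta_i\le0$, it repeats $a_i(t-1)$.
- If it does not explore and $\Delta_i>0$, it repeats $a_i(t-1)$ with probability $\kappa\varepsilon^{\Delta_i}$ (an *irrational* decision). Otherwise it returns to $a_i(t-2)$.

The state is $z(t)=(a(t-1),a(t))$, and we write $\operatorname{diag}(\mathcal X)=\{(a,a):a\in\mathcal X\}$. The goal in [1] is

$$\lim_{t\to\infty}\operatorname{Prob}[z(t)\in\operatorname{diag}(\zeta)]=1. \tag{2}$$

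Both theorems concern PIPIP with schedule (1) and hold for every initial state.

**Theorem 1.** There are absolute constants $C,c>0$ such that the following holds for all integers $n\ge2$ and $1\le k\le n$, and all $M,h>0$.

(i) In every game of $\mathcal C(n,k,M)$,

$$\lim_{t\to\infty}\operatorname{Prob}\Big[L(a(t))\le \frac{CM^2kn}{h}\Big]=1.$$

If $h\ge CM\sqrt{kn}$, then (2) holds.

(ii) If $M\le1/2$ and $h\le cM\sqrt{kn}$, there is a grid game in $\mathcal C(n,k,M)$ such that

$$\liminf_{t\to\infty}\operatorname{Prob}\Big[L(a(t))\ge c\min\Big\{Mn,\frac{M^2kn}{h}\Big\}\Big]>0.$$

For $k=1$, this game has no obstacles.

Since $L\le Mn$ always holds, the two parts match up to constants. As $h$ passes from $cM\sqrt{kn}$ to $CM\sqrt{kn}$, the worst persistent loss falls from order $M\sqrt{kn}$ to zero. We keep $M$ explicit because scaling $W$ down slows the decay of irrational decisions, just as increasing $h$ does.

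The theorem concerns limits in a fixed game and gives no finite-time bound. The probability in (ii) may be small. It is close to one if the agents occupy the trap at a late time, as can happen after a change of the density (Proposition 4).

**Theorem 2.** (i) Let $0<\delta_0\le1/2$. If $h>\delta_0\lfloor nD/2\rfloor$, then (2) holds in every constrained potential game with $\delta\le\delta_0$. If $h<\delta_0\lfloor nD/2\rfloor$, then on any $n$ action graphs of diameter $D$ there is such a game in which (2) fails.

(ii) For every $\delta\in(1/2,1)$, there is a two-agent constrained potential game with this value of $\delta$ in which the schedule of [1] gives $\operatorname{Prob}[a(t)\in\zeta]\to0$.

## IV. Proof of Main Result

We first reduce convergence to a question about depths. We then bound the depths and construct games that attain the bounds. The constants $C_i,c_i$ are absolute. Constants hidden in $O(\cdot)$ and $\asymp$ in this section and the next may depend on the game, $\kappa$ and $h$.

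### A. Depth and Convergence

For constant $\varepsilon\in(0,1)$, the process $z(t)$ is an irreducible Markov chain on the feasible pairs, with stationary distribution $\mu_\varepsilon$. An *excursion* runs from a departure from $\operatorname{diag}(\mathcal A)$ to the next visit to it.

Let $\hat P(a,b)$ be the probability that the next diagonal state after $(a,a)$ is $(b,b)$. The stationary distribution $\hat\mu(a)$ of $\hat P$ is proportional to $\mu_\varepsilon(a,a)$. We call $\hat\mu(a)\hat P(a,b)$ the *flow* from $a$ to $b$. The flow out of any set equals the flow into it.

**Lemma 1.** Let $\delta\le1$. The time to reach the diagonal has a geometric tail, uniformly over the starting state and small $\varepsilon$. As $\varepsilon\to0$,

$$\hat P(a,b)=O(\varepsilon^{d(a,b)}), \tag{3}$$

$$\hat P(a,b)\asymp\varepsilon^{1+(\phi(a)-\phi(b))^+}\quad\text{if } d(a,b)=1. \tag{4}$$

If Assumption 2 holds, $a\ne b$, and $v$ lies on a shortest path from $a$ to $b$, then

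$$\hat P(a,b)=O(\varepsilon^{1+\phi(a)-\phi(v)}). \tag{5}$$

The tail bound and the upper bounds remain valid under (1) once $\varepsilon(t)\le\varepsilon$.

*Proof.* Call agent $i$ moving in state $(a,b)$ if $a_i\ne b_i$. Suppose nobody explores or decides irrationally. Then an agent that has stopped never moves again. If no moving agent stops for two iterations, the states are $(a,b),(b,a),(a,b)$. This requires $U_i(b)<U_i(a)<U_i(b)$ for a moving agent, which is impossible. Thus the diagonal is reached within $2n$ iterations. For small $\varepsilon$, the supposition holds for that long with probability at least $1/2$, which gives the tail bound.

From any state, the probability that an exploration occurs before the next diagonal visit, with $j$ agents exploring at the first such iteration, is therefore $O(\varepsilon^j)$. By the strong Markov property, at least $m$ explorations occur with probability $O(\varepsilon^m)$. An agent that does not explore plays an action it has already played. Reaching $b$ thus takes at least $d(a,b)$ explorations, and (3) follows.

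Let $b$ be adjacent to $a$. An excursion to $(b,b)$ with a single exploration consists of the move to $b$ and its retention. Retention requires an irrational decision exactly when $\phi(b)<\phi(a)$. Other excursions contribute $O(\varepsilon^2)$, so (4) holds.

For $d(a,b)=1$, (5) follows from (4). For $d=d(a,b)\ge2$, it follows from (3) and $d\ge1+d/2\ge1+\phi(a)-\phi(v)$. The upper bounds used only that the exploration rate is at most $\varepsilon$. ∎

An excursion begins at a given iteration with probability at most $n\varepsilon$. Hence $\mu_\varepsilon$ has mass $O(\varepsilon)$ off the diagonal.

**Lemma 2.** Under Assumption 2, $\mu_\varepsilon(a,a)\asymp\hat\mu(a)\asymp\varepsilon^{L(a)}$.

*Proof.* Put $f(a)=\hat\mu(a)\varepsilon^{-L(a)}$, and let $\mathcal X$ be a nonempty proper subset of $\mathcal A$. Choose adjacent $u\in\mathcal X$ and $u'\notin\mathcal X$ minimizing $m=\max\{L(u),L(u')\}$. By (4), the flow out of $\mathcal X$ is at least a constant times $f(u)\varepsilon^{1+m}$.

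Every path into $\mathcal X$ contains a point of loss at least $m$. By (5), the flow from $b\notin\mathcal X$ into $\mathcal X$ is $O(f(b)\varepsilon^{1+m})$. Equating the flows gives $\min_{\mathcal X}f=O(\max_{\mathcal A\setminus\mathcal X}f)$.

Apply this with $\mathcal X$ holding the $j$ largest values of $f$, for each $j$. All values of $f$ are then comparable. Since $\sum_a\hat\mu(a)=1$ and $\min L=0$, we get $f\asymp1$. ∎

Every nonzero transition probability of $z(t)$ is a constant times a product of factors $\varepsilon$, $1-\varepsilon$, $\varepsilon^{\Delta}$ and $1-\kappa\varepsilon^{\Delta}$. Each changes by a factor $1+O(1/t)$ when $\varepsilon(t)$ is replaced by $\varepsilon(t+1)$. By Proposition 1(i), so do all stationary probabilities and mean hitting times. We refer to this as *slow variation*.

**Lemma 3.** Suppose Assumption 2 and (1) hold. Given $z(s)=(a,a)$, uniformly in $s\le t\le2s$,

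$$\operatorname{Prob}[z(t)=(b,b)]=O(\varepsilon(s)^{\phi(a)-\phi(b)}),\qquad \operatorname{Prob}[z(t)\notin\operatorname{diag}(\mathcal A)]=O(\varepsilon(s)).$$

*Proof.* Suppose the law of $z(t)$ is at most $B\mu_{\varepsilon(t)}$ pointwise. By slow variation and stationarity, the law of $z(t+1)$ is at most $B(1+O(1/t))\mu_{\varepsilon(t+1)}$. At time $s$ we may take $B=1/\mu_{\varepsilon(s)}(a,a)$, and the product of the factors over $[s,2s]$ is bounded. Lemma 2 gives the first estimate. For the second, sum over the starting time of the current excursion and use the tail bound. ∎

We now obtain a form of Hajek's criterion [5] for PIPIP.

**Proposition 4.** Suppose Assumption 2 and (1) hold.

(a) Let $\Lambda\ge0$ and $G=\operatorname{diag}\{L\le\Lambda\}$. If $\operatorname{dep}(a)<h$ whenever $L(a)>\Lambda$, then $\operatorname{Prob}[z(t)\in G]\to1$.

(b) If $\operatorname{dep}(a^\circ)>h$, then $\liminf_t\operatorname{Prob}[L(a(t))=L(a^\circ)]>0$. Conditionally on $z(s)=(a^\circ,a^\circ)$, this lower limit tends to $1$ as $s\to\infty$.

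*Proof.* (a) Choose $h'\in[0,h)$ bounding the depths in question. If $L(a)>\Lambda$, concatenating improving paths gives a path from $a$ to $\{L\le\Lambda\}$ on which $L\le L(a)+h'$. By (4), Lemma 2 and Proposition 1(ii), each of its edges has commute time $O(\varepsilon^{-1-L(a)-h'})$ for $\hat P$. So, from any start, $\hat P$ visits $a$ on average $O(\varepsilon^{-1-h'})$ times before reaching $\{L\le\Lambda\}$.

Let $g_t(z)$ be the mean hitting time of $G$ at the constant rate $\varepsilon(t)$. Excursions have bounded mean length, so summing over $a$ gives

$$\max g_t=O(t^{(1+h')/(1+h)})=o(t).$$

For large $t$ and $z(t)\notin G$, slow variation yields

$$\mathbb E[g_{t+1}(z(t+1))\mid z(t)]=g_{t+1}(z(t))-1\le g_t(z(t))-\tfrac12 .$$

By optional stopping, the mean wait for $G$ after time $\lceil t/2\rceil$ is $o(t)$. Thus $G$ is visited during $[t/2,t]$ with probability tending to one. Lemma 3, applied at the first such visit, proves (a).

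(b) Let $\mathcal X$ be the connected component of $a^\circ$ in $\{\phi>\phi(a^\circ)-\operatorname{dep}(a^\circ)\}$. By Definition 1, $\phi\le\phi(a^\circ)$ on $\mathcal X$. Let $\mathcal X_0\subseteq\mathcal X$ be the set where equality holds, and suppose $z(s)\in\operatorname{diag}(\mathcal X_0)$.

Every path leaving $\mathcal X$ contains a point of potential at most $\phi(a^\circ)-\operatorname{dep}(a^\circ)$. Consider excursions that start in $\operatorname{diag}(\mathcal X)$ and end outside it. By Lemma 3 and (5), one begins at a given time in $[s,2s]$ with probability $O(\varepsilon(s)^{1+\operatorname{dep}(a^\circ)})$. Since $\operatorname{dep}(a^\circ)>h$, the sum over these times is bounded by a negative power of $s$. Lemma 3 bounds in the same way the probability that $z(t)$ is off the diagonal or in $\operatorname{diag}(\mathcal X\setminus\mathcal X_0)$. Hence, for some $\theta>0$,

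$$\operatorname{Prob}[z(t)\notin\operatorname{diag}(\mathcal X_0)]=O(s^{-\theta}),\qquad s\le t\le 2s.$$

Summing along $s,2s,4s,\dots$ extends this to all $t\ge s$. Finally, $z(s)=(a^\circ,a^\circ)$ has positive probability for every large $s$. ∎

### B. Upper Bound on the Depth

Fix a game in $\mathcal C(n,k,M)$. A *sensor* is a type together with a position in the action set of that type. Collections of sensors are multisets, and $n_q(S)$ counts the sensors of $S$ within distance $r$ of $q$. We measure the interaction of two collections by

$$I(S,S')=\sum_qW(q)H\big(\min\{n_q(S),n_q(S')\}\big).$$

This quantity is monotone and subadditive in each argument, and $I(S,S')\le M|S|$.

The next lemma adapts the random circle argument for geometric separators [17]. It allows any number of sensors to overlap.

**Lemma 4.** A collection $T$ of $N\ge2$ sensors can be split into parts $T_1,T_2$, each of size at most $17N/18$, with $I(T_1,T_2)\le72M\sqrt N$.

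*Proof.* A disk of radius $R\ge r$ is covered by at most $9(R/r)^2$ squares of side $r$, so its weight is at most $9M(R/r)^2$. Take a smallest closed disk containing at least $N/18$ sensors. Let $o$ be its center and $R\ge0$ its radius.

If $R\le r$, let $T_1$ consist of $\lceil N/18\rceil\le N/2$ sensors in this disk. They sense only points within distance $2r$ of $o$. Hence $I(T_1,T_2)\le36MH(N)\le72M\sqrt N$.

Suppose $R>r$. The concentric disk of radius $2R$ is covered by nine disks of radius $2\sqrt2R/3<R$, so it contains fewer than $N/2$ sensors. Choose $R'$ uniformly in $[R,2R]$, and let $T_1$ be the sensors within distance $R'$ of $o$. The size condition holds. A point $q$ contributes to $I$ only if $\big|\|q-o\|-R'\big|\le r$. This event has probability at most $2r/R$ and forces $\|q-o\|\le3R$. By Cauchy–Schwarz,

$$\mathbb E\,I(T_1,T_2)\le\frac{4r}R\sum_{\|q-o\|\le3R}W(q)\sqrt{n_q(T)}\le\frac{4r}R\sqrt{\frac{81MR^2}{r^2}}\,\sqrt{MN}=36M\sqrt N .$$

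Some value of $R'$ is therefore suitable. ∎

We next balance many colors at once. Combining a separator tree with necklace splitting is an idea from VLSI layout [14], [18].

**Lemma 5.** Let $T$ consist of $N$ sensors in at most $j$ colors, with an even number of each color. Then $T$ splits into $S$ and $S'$, each containing half of every color, with $I(S,S')\le C_1M\sqrt{jN}$.

*Proof.* Apply Lemma 4 recursively down to single sensors. Order the sensors as the leaves of the resulting binary tree, and obtain $S,S'$ from Proposition 2. Call a node *mixed* if it meets both $S$ and $S'$. If a node $V$ has children $V_1,V_2$, subadditivity and monotonicity give

$$I(S\cap V,S'\cap V)\le\sum_{l=1}^2I(S\cap V_l,S'\cap V_l)+2I(V_1,V_2).$$

The left side vanishes unless $V$ is mixed. Thus $I(S,S')\le144M\sum_{V\text{ mixed}}\sqrt{|V|}$.

Put $\beta=17/18$. The nodes with size in $(\beta^{i+1}N,\beta^iN]$ are disjoint intervals of the order. There are at most $\beta^{-i-1}$ of them, and at most $j$ are mixed, since each mixed one contains a cut. Therefore

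$$\sum_{V\text{ mixed}}\sqrt{|V|}\le\sqrt N\sum_{i\ge0}\min\{j,\beta^{-i-1}\}\beta^{i/2}.$$

Splitting the last sum where $\beta^{-i-1}$ passes $j$ gives two geometric series, each at most an absolute constant times $\sqrt j$. ∎

The *placement* of a joint action is its collection of sensors, and it determines $\phi$. For placements $X,Y$, let $\rho(X,Y)=|X\setminus Y|\le n$. The next lemma says that $\phi$ is nearly concave in this distance.

**Lemma 6.** There is an absolute constant $C_2\ge1$ such that the following holds with $E=C_2M\sqrt k$. If $m\ge1$ is an integer and $\rho(X,Y)\le2m$, some placement $Z$ satisfies $\rho(X,Z)\le m$, $\rho(Z,Y)\le m$ and

$$\phi(Z)\ge\tfrac12\big(\phi(X)+\phi(Y)\big)-E\sqrt m .$$

*Proof.* Call the sensors of $X\setminus Y$ old and those of $Y\setminus X$ new. Each type has equally many old and new sensors. For each type where this number is odd, set aside one old and one new sensor. There are at most $\min\{k,2m\}\le\sqrt{2km}$ such pairs.

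Color the remaining old and new sensors by type and age, and apply Lemma 5. Then distribute the pairs between $S$ and $S'$ as evenly as possible. Each part has at most $m$ old sensors, and equally many old and new sensors of each type. Also,

$$I(S,S')\le C_1M\sqrt{8km}+2M\sqrt{2km}.$$

Obtain $Z$ from $X$ by removing the old sensors of $S$ and adding its new ones. Obtain $Z'$ from $S'$ in the same way. Both are placements within distance $m$ of $X$ and of $Y$.

At a point $q$, the counts for $X,Z,Z',Y$ have the form $v$, $v+x$, $v+y$, $v+x+y$, where $|x|\le n_q(S)$ and $|y|\le n_q(S')$. The increments $H(v+x+y)-H(v+y)$ and $H(v+x)-H(v)$ have the same sign and modulus at most $H(|x|)$. Their difference thus has modulus at most $H(|x|)$, and by symmetry at most $H(|y|)$. Summing over $q$ gives

$$\phi(Z)+\phi(Z')\ge\phi(X)+\phi(Y)-I(S,S').$$

The better of $Z$ and $Z'$ proves the lemma. ∎

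**Proposition 5.** If $L(a)>0$, then $\operatorname{dep}(a)\le36\min\{E\sqrt n,\ E^2n/L(a)\}$.

*Proof.* Suppose $\rho(X,Y)\le2^j$. We claim that every joint action with placement $X$ is joined to one with placement $Y$ by a path on which

$$\phi\ge\min\{\phi(X),\phi(Y)\}-3E\,2^{j/2}. \tag{6}$$

For $j=0$, at most one agent has to walk to a new position. Removing its sensor costs at most $M$, and adding a sensor anywhere does not lower $\phi$. So (6) holds however long the walk is. For $j\ge1$, pass through the midpoint given by Lemma 6 and use $(1+3)2^{(j-1)/2}\le3\cdot2^{j/2}$.

Now let $X$ be the placement of $a$. Put $j^*=\lceil\log_2n\rceil$, and let $Y_{j^*}$ be an optimal placement. For $j=j^*-1,\dots,0$, let $Y_j$ be the midpoint of $X$ and $Y_{j+1}$ given by Lemma 6 with $m=2^j$. Then $\rho(X,Y_j)\le2^j$, and the numbers $\gamma_j=2^{-j}(\phi(Y_j)-\phi(X))$ satisfy $\gamma_j\ge\gamma_{j+1}-E2^{-j/2}$. Consequently,

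$$\gamma_j>\frac{L(a)}{2n}-4E\,2^{-j/2}.$$

Take the least $j$ with $2^{j/2}\ge8En/L(a)$, or take $j^*$ if that is smaller. In both cases $\phi(Y_j)>\phi(X)$. Since $L(a)\le Mn\le En$, we have $2^{j/2}\le\min\{\sqrt{2n},12En/L(a)\}$. Applying (6) to $X$ and $Y_j$ completes the proof. ∎

### C. Coupled Checkerboard Traps

A single board below imitates the two competing checkerboard phases of the hard-core model [19]. We use the types to force many boards to change phase together.

Fix integers $K,\ell\ge1$, a number $\lambda\in(0,1]$, and the permutations of Proposition 3.

*Mission space.* Board $u\in\{1,\dots,K\}$ consists of the *sites*

$$\big(2x+(u-1)(4\ell+4),\,2y\big),\qquad 1\le x,y\le2\ell .$$

A site is black if $x+y$ is even and white otherwise. Its label is $1$ if $y$ is odd and $2$ otherwise. Divide each board into $\ell^2$ *blocks* of $2\times2$ sites. Each block has one black and one white site of each label. Let $\mathcal Q$ be a lattice rectangle with all sites in its interior.

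*Density.* Put $W=1+\lambda$ on white sites. Put $W=1$ on black sites and on all lattice points at distance $1$ from a site. Put $W=0$ elsewhere.

*Agents.* There are $N=2K\ell^2$ agents, in teams $(u,j)$ of size $\ell^2$, where $j\in\{1,2\}$. Team $(u,j)$ may use the black sites of label $j$ on board $u$, the white sites of label $j$ on board $\pi_j(u)$, and every point that is not a site. If $K=1$, we instead let all agents use all of $\mathcal Q$.

Each unit square of $\mathcal Q$ contains at most one site, and its corners are one move apart. So this grid game satisfies Assumption 1.

Let $a^\circ$ place every team on its black sites, one agent per site. The sensed regions are disjoint, so $\phi(a^\circ)=5N$. Using the white sites instead gives $(5+\lambda)N$. Hence $L(a^\circ)\ge\lambda N$.

For a joint action $a$, let $J$ be the number of agents on white sites, and define the *defect*

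$$F=\#\{\text{agents not on sites}\}+\sum_{q:W(q)>0}(n_q(a)-1)^+ .$$

An agent senses weight $5$ on a black site, $5+\lambda$ on a white site, and at most $4$ elsewhere. Since $m-H(m)\ge(m-1)^+/2$, we obtain

$$\phi(a)\le\phi(a^\circ)+\lambda J-F/2. \tag{7}$$

**Lemma 7.** If $J\le N/2$, then $F\ge c_1\min\{J,\sqrt{KJ}\}$, where $c_1=c_0/128$.

*Proof.* Call a block *black* if each of its black sites holds one agent and its white sites are empty. Define *white* blocks symmetrically, and call the others *bad*. Let $w_u$ and $b_u$ count the white and bad blocks of board $u$.

*Bad blocks.* Let $m_B$ count the agents on the sites of block $B$. Let $o_B$ be the sum of $(n_q-1)^+$ over its four sites and the four midpoints of its sides. Each of these agents senses three of the eight points, so $o_B\ge3m_B-8$. Also $o_B\ge1$ if $B$ is bad and $m_B=2$. It follows that $m_B-2\le o_B$ for all blocks, and that $m_B\le3o_B$ for bad blocks with $m_B\ge2$.

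There are $N/2$ blocks, so $\sum_B(2-m_B)$ is the number of agents not on sites. Hence at most $F$ blocks have $m_B\le1$. At most $F$ other blocks are bad, and they hold at most $3F$ agents. Therefore

$$\sum_ub_u\le2F,\qquad 2K\bar w\le J\le2K\bar w+4F. \tag{8}$$

*Coupling between boards.* Let $K\ge2$. Each black block of board $u$ and each white block of board $\pi_j(u)$ uses an agent of team $(u,j)$. Thus $(\ell^2-w_u-b_u)+w_{\pi_j(u)}\le\ell^2$, that is, $w_{\pi_j(u)}-w_u\le b_u$. For each $j$ these differences sum to zero, so their moduli sum to at most $4F$. Proposition 3 gives

$$\sum_u|w_u-\bar w|\le8F/c_0, \tag{9}$$

which is trivial for $K=1$.

*Interfaces within boards.* On board $u$, suppose $p$ rows and $p'$ columns of blocks contain both white and nonwhite blocks. If $p,p'<\ell$, the other rows and columns intersect, so they are all white or all nonwhite. Then $\min\{w_u,\ell^2-w_u\}\le pp'$. In every case, there are at least $p+p'\ge\sqrt{\min\{w_u,\ell^2-w_u\}}$ adjacent pairs of a white and a nonwhite block.

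A bad block belongs to at most four such pairs. Every adjacent pair of a white and a black block has its own doubly sensed point between the two blocks. By (8),

$$\sum_u\sqrt{\min\{w_u,\ell^2-w_u\}}\le9F. \tag{10}$$

*Conclusion.* We may assume $F<J/8$, so that $K\bar w\ge J/4>0$ by (8). If $\sum_u|w_u-\bar w|>K\bar w/4$, then (9) gives $F\ge c_0J/128$. Otherwise at least $K/2$ boards satisfy $|w_u-\bar w|\le\bar w/2$. Since $J\le N/2$ implies $\bar w\le\ell^2/2$, these boards have $\min\{w_u,\ell^2-w_u\}\ge\bar w/2$. Then (10) gives $9F\ge(K/2)\sqrt{\bar w/2}\ge\sqrt{KJ/32}$. ∎

**Proposition 6.** Let $1\le s\le\ell$ be an integer and $\lambda=c_1/(4s)$. Then $\operatorname{dep}(a^\circ)\ge c_1Ks/4$ and $L(a^\circ)\ge c_1N/(4s)$.

*Proof.* The bound on the loss was shown above. If $J\le Ks^2$, Lemma 7 gives $F\ge c_1J/s$, and (7) gives $\phi(a)\le\phi(a^\circ)-c_1J/(4s)$. So every joint action better than $a^\circ$ has $J>Ks^2$. A move changes $J$ by at most one. Every path from $a^\circ$ to a better joint action therefore passes through $J=Ks^2$, where $\phi\le\phi(a^\circ)-c_1Ks/4$. ∎

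It remains to combine the three propositions.

*Proof of Theorem 1.* For (i), take $C=37C_2^2$. By Proposition 5, $L(a)>CM^2kn/h$ implies $\operatorname{dep}(a)<h$. If $h\ge CM\sqrt{kn}$, every nonoptimal $a$ has $\operatorname{dep}(a)<h$. Proposition 4(a) gives both claims.

For (ii), take $K=\max\{1,\lfloor k/2\rfloor\}$ and $\ell=\lfloor\sqrt{n/(2K)}\rfloor\ge1$. The construction has at most $k$ types, and

$$K\ge k/3,\qquad n/4\le N\le n,\qquad K\ell\ge\sqrt{kn/24}.$$

Multiply $W$ by $M/18$. A unit disk contains at most nine lattice points, so its weight is now at most $M$. Thus $0\le U_i\le M$ and $\delta\le M\le1/2$, and the game belongs to $\mathcal C(n,k,M)$.

Put $c_2=c_1/72$, $c=c_2^2/24$ and $s=\lfloor h/(c_2MK)\rfloor+1$. The condition $h\le cM\sqrt{kn}$ gives $h<c_2MK\ell$, so $s\le\ell$. After the scaling, Proposition 6 yields $\operatorname{dep}(a^\circ)\ge c_2MKs>h$. Since $s\le2\max\{1,3h/(c_2Mk)\}$, it also yields

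$$L(a^\circ)\ge\frac{c_2MN}s\ge c\min\Big\{Mn,\frac{M^2kn}h\Big\}.$$

Proposition 4(b) completes the proof. ∎

## V. Application to General Potential Games

This section proves Theorem 2 with the estimates of Section IV-A.

### A. Example 1: The Factor $nD$

Let $a=a^0,\dots,a^m$ be a shortest path from a nonoptimal $a$ to a maximizer. Then $m\le nD$ and $\phi(a^j)\ge\phi(a)-\delta\min\{j,m-j\}$. Hence $\operatorname{dep}(a)\le\delta\lfloor nD/2\rfloor$, and Proposition 4(a) gives the first claim of Theorem 2(i).

For the second claim, put $l=\lfloor nD/2\rfloor$ and choose $a^\circ,a^*$ at distance $nD$. With $0<\gamma<\min\{\delta_0,\delta_0l-h\}$, give every agent the utility

$$\phi(a)=\max\{-\delta_0d(a,a^\circ),\ \gamma-\delta_0d(a,a^*)\}.$$

This game has $\delta\le\delta_0$ and $\phi(a^\circ)=0$, and only $a^*$ is better than $a^\circ$. Every path between them contains a point at distance $l$ from $a^\circ$ and at least $l$ from $a^*$. Thus $\operatorname{dep}(a^\circ)\ge\delta_0l-\gamma>h$, and (2) fails by Proposition 4(b). ∎

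For $\delta_0=1/2$, the critical denominator in (1) is $1+\frac12\lfloor nD/2\rfloor$, which is at least $n(D+1)/8$.

### B. Example 2: The Constant $1/2$

Fix $\delta\in(1/2,1)$. Each of two agents has the actions $0,1,1',2,2',3$, of levels $0,1,1,2,2,3$. A move may change the level by at most one. Assumption 1 holds with $D=3$, so the schedule of [1] is $t^{-1/8}$.

Let $\sigma(a)$ be the lower of the two levels, and define $\phi$ as follows.

| Joint action | $(0,0)$ | other $a$ with $\sigma=0$ | $\sigma=1$ | $\sigma=2$ | $(3,3)$ |
|---|---|---|---|---|---|
| $\phi$ | $0$ | $-\delta$ | $-2\delta$ | $-\delta$ | $\frac12-\delta$ |

Set $U_i=\phi+2\delta$ if the other agent does not play $0$, and $U_i=\phi$ if it does. This is a potential game with the unique maximizer $(0,0)$. A single move changes each agent's utility by at most $\delta$.

Consider first a constant $\varepsilon$, and put $p_j=\hat\mu\{\sigma=j\}$. By (3) and (4), adjacent joint actions of equal potential have comparable $\hat\mu$, because the flow from one into the other is at most the flow out of the latter. The sets $\{\sigma=1\}$ and $\{\sigma=2\}$ are connected. Hence, for $j=1,2$, the flow from $\{\sigma=j\}$ to $\{\sigma=j+1\}$ is at least a constant times $\varepsilon p_j$. We now balance the flows of three sets.

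1. The flow out of $(3,3)$ is $O(\varepsilon^{3/2})$ by (3) and (4). Thus $p_2=O(\varepsilon^{1/2})$.

2. The flow from $\{\sigma=2\}$ to $\{\sigma\le1\}$ is $O(p_2\varepsilon^{1+\delta})$. An excursion from $(3,3)$ to $\{\sigma\le1\}$ needs at least two explorations. If it has only two, one agent makes both and must later keep its action of level $1$ irrationally, with $\Delta_i=\delta$. As in Lemma 1, all these excursions have total probability $O(\varepsilon^{2+\delta})$. So the flow out of $\{\sigma\ge2\}$ is $O(\varepsilon^{3/2+\delta})$, and $p_1=O(\varepsilon^{1/2+\delta})$.

3. The flow out of $\{\sigma=1\}$ is $O(\varepsilon p_1)$. From $(0,0)$, both agents explore to $(1,1)$ with probability $\varepsilon^2/4$. They then stay without an irrational decision, since $U_i(1,1)=U_i(0,0)=0$. So the flow into $\{\sigma=1\}$ is at least a constant times $\varepsilon^2\hat\mu(0,0)$.

It follows that

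$$\hat\mu(0,0)=O(\varepsilon^{\delta-1/2})\to0, \tag{11}$$

which already contradicts [1, Theorem 2].

Now let $\varepsilon(t)=t^{-1/8}$. For large $t$, the process is on the diagonal after four iterations with probability at least $1/2$. From there, at most six upward moves lead to $(3,3)$. Only the moves out of level $0$ lower $\phi$, each by $\delta$. So, from any state, the process rests at $(3,3)$ after $16$ iterations with probability at least $c't^{-\theta}$, where $c'>0$ and $\theta=(6+2\delta)/8<1$.

Let $e_t$ be the total variation distance between the law of $z(t)$ and $\mu_{\varepsilon(t)}$. This common lower bound and slow variation give

$$e_{t+16}\le(1-c't^{-\theta})e_t+O(1/t).$$

Since $\theta<1$, we get $e_t\to0$. The off-diagonal mass of $\mu_\varepsilon$ tends to zero, so (11) yields $\operatorname{Prob}[a(t)=(0,0)]\to0$. This proves Theorem 2(ii). ∎

The step that fails in [1] is its Lemma 5, which applies Kruskal's algorithm to directed trees in order to discard simultaneous moves. In this example a simultaneous move has resistance $2$, while crossing the same barrier by single moves has exponent $1+2\delta>2$.

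## VI. Conclusion

We have determined how far the schedule of PIPIP can be improved among the power laws (1). For general constrained potential games with $\delta\le1/2$, the denominator $n(D+1)$ can be improved only by a constant factor, and the bound $1/2$ cannot be relaxed. For planar coverage with $k$ types of agents and weight at most $1/2$ per sensing disk, the right order is $\sqrt{kn}$. When $h$ is below a small multiple of this, the worst persistent loss has order $n\min\{1,k/h\}$. These are worst-case asymptotic statements. The depth for a typical density, and the probability of entering a trap from a random start, remain open here.
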